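# Sharp Error Bounds for Curve Forecasting by Predictive Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a functional autoregression can be forecast when its operator is Hilbert–Schmidt and no decay rate is assumed for the covariance eigenvalues. Under a fourth moment condition, Kargin and Onatski bounded the squared error of their predictive factor estimator by $n^{-1/6}$ times a logarithmic factor. We prove that under the same hypotheses the same estimator, suitably tuned, has squared error $o(n^{-1/2})$, both almost surely and in the mean. With $q\in(2,4]$ moments the error is $o(n^{-(1-2/q)})$. No method improves these rates.

With more than four moments, the minimax forecast risk is asymptotic to $\sigma^2R/(2\sqrt n)$, where $\sigma^2$ bounds the innovation variance and $R$ bounds the Hilbert–Schmidt norm. Cross-validated predictive factors attain this constant. An example shows that principal components miss it by a factor of at least two.

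KEY WORDS: Functional autoregression; Predictive factor; Reduced-rank regression; Minimax constant; Heavy tails; Same-realization prediction; Cross-validation

# 1 Introduction

Time series of curves, such as yield curves or daily pollution profiles, are commonly described by the Hilbertian autoregression of Bosq (2000):

$$f_{t+1}=\rho f_t+\varepsilon_{t+1}. \tag{1}$$

The curves belong to a Hilbert space $H$, the innovations are centered and i.i.d., and the operator $\rho$ is unknown. A forecaster who has observed $f_1,\dots,f_n$ tries to approximate the ideal forecast $\rho f_n$.

Kargin and Onatski (2008) introduced the predictive factor estimator for this purpose. Their main results, Theorems 3 and 4, assume only that $\rho$ is stable and Hilbert–Schmidt and that $E\|f_t\|^4<\infty$. They bound the squared error by $n^{-1/6}\log^{2\beta}n$ for every $\beta>1/2$. This leaves open the true rate, the number of moments it requires, and the comparison with principal components.

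We answer these questions in four theorems and an example. Theorem 1 gives the rate $o(n^{-1/2})$ under the original hypotheses and extends it to every moment order above two. Theorem 2 shows that these rates cannot be improved. Theorem 3 finds the minimax risk with its exact constant. Theorem 4 attains that constant with a regularization parameter chosen from the data. The results cover the case in which one sample serves for both estimation and forecasting.

Earlier work falls into three groups. The first concerns model (1). Hörmann and Kidziński (2015) prove consistency of principal components under weak conditions. Caponera and Panaretos (2022) and Zhao (2026) obtain rates for Tikhonov estimators under source conditions. The closest paper is Mas and Roche (2026), which gives minimax rates for ridge forecasts up to constant factors. It requires decay conditions on the eigenvalues and on $\rho$, boundedness of $C_\varepsilon^{-1/2}\rho$, where $C_\varepsilon$ is the innovation covariance, and uniformly bounded moments of order above four for the standardized scores. The rates there are faster, on a smaller class. We use none of these conditions.

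The second group concerns regularized regression. The order $n^{-1/2}$ is familiar there for independent bounded or light-tailed regressors; see Caponnetto and De Vito (2007) and Mollenhauer et al. (2022). Kachaiev et al. (2026) treat uniformly ergodic Markov chains, and Kostic et al. (2022) study reduced-rank regression with bounded kernels. Process (1) need not be bounded, light-tailed or uniformly ergodic.

The third group concerns exact constants, which go back to Pinsker (1980). For independent data, Meister (2011) finds them in functional linear regression, and Dicker (2016) proves that ridge regression is asymptotically minimax over spheres of growing dimension. Our Gaussian prior follows this line of work. We know of no earlier exact constant or sharp moment threshold for model (1).

Section 2 states the theorems, Section 3 contains the example, and Section 4 gives concluding remarks. All proofs are in the Appendix.

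# 2 The accuracy of predictive factors

Let $H$ be real, separable and infinite-dimensional. For an operator $A$, we write $A'$ for its adjoint, $\|A\|$ for its uniform norm and $\|A\|_2$ for its Hilbert–Schmidt norm. The operator $|x\rangle\langle y|$ sends $h$ to $\langle y,h\rangle x$.

**Assumption 1** *The innovations are i.i.d. and centered, and $E\|\varepsilon_t\|^q<\infty$ for some $q>2$. The operator $\rho$ is Hilbert–Schmidt, and $\|\rho^j\|<1$ for some $j\ge1$. The data come from the stationary solution $f_t=\sum_{j\ge0}\rho^j\varepsilon_{t-j}$.*

For $q=4$ these are the hypotheses of Kargin and Onatski. Let $\Gamma$ be the covariance operator of $f_t$, and let $\|A\|_{\Gamma,2}=\|A\Gamma^{1/2}\|_2$. Put

$$\hat\Gamma=\frac1n\sum_{t=1}^n|f_t\rangle\langle f_t|,\qquad \hat F=\frac1{n-1}\sum_{t=1}^{n-1}|f_{t+1}\rangle\langle f_t|,$$

and write $\Gamma_\alpha=\Gamma+\alpha I$ and $\hat\Gamma_\alpha=\hat\Gamma+\alpha I$.

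**Definition 1** *The **predictive factor estimator** of Kargin and Onatski is*

$$\hat\rho_{\alpha,k}=\big[\hat F\hat\Gamma_\alpha^{-1/2}\big]_k\,\hat\Gamma_\alpha^{-1/2},$$

*where $[\,\cdot\,]_k$ keeps the first $k$ terms of a singular value decomposition.*

**Definition 2** *The two **risks** of an estimator $\hat\rho=\hat\rho(f_1,\dots,f_n)$ are*

$$\mathcal R_1(\hat\rho)=E\|\hat\rho-\rho\|_{\Gamma,2}^2,\qquad \mathcal R_2(\hat\rho)=E\|(\hat\rho-\rho)f_n\|^2.$$

These are the excess mean squared errors of forecasting an independent realization and the same realization, in the terminology of Ing and Wei (2003). Any forecast can be written as $\hat\rho f_n$ when $f_n\ne0$, so lower bounds for $\mathcal R_2$ apply to all forecasting rules.

**Definition 3** *Fix $q>2$, $R>0$, $0<\sigma<\mu$, $a\ge1$ and $0<b<1$. The class $\mathcal P$ consists of the processes that satisfy Assumption 1 and*

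$$\|\rho\|_2\le R,\qquad \|\rho^j\|\le ab^j\ \ (j\ge0),\qquad E\|\varepsilon_t\|^2\le\sigma^2,\qquad E\|\varepsilon_t\|^q\le\mu^q. \tag{2}$$

Every process satisfying Assumption 1 belongs to some such class. Put $\gamma=\min\{1/2,\,1-2/q\}$. We consider tuning sequences such that, for some $K\ge1$,

$$K^{-1}n^{-\gamma}\le\alpha_n\le Kn^{-\gamma},\qquad k_n\alpha_n\ge K^{-1}. \tag{3}$$

**Theorem 1** *Suppose that Assumption 1 holds with $2<q\le4$, and that (3) holds. Then*

*(a) $\|\hat\rho_{\alpha_n,k_n}-\rho\|_{\Gamma,2}^2=o(n^{-\gamma})$ almost surely;*

*(b) $\mathcal R_i(\hat\rho_{\alpha_n,k_n})=o(n^{-\gamma})$ for $i=1,2$.*

The case $q=4$ triples the exponent of Kargin and Onatski and removes their logarithm. The case $q=12/5$ recovers both of their theorems, with their own tuning, from $12/5$ moments instead of four.

The next theorem shows that Theorem 1 is sharp.

**Theorem 2** *Let $2<q\le4$.*

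*(a) Under (3) there is a constant $C$ such that, for $i=1,2$ and all large $n$,*

$$\tfrac14\min\{R,b\}^2\mu^2n^{-\gamma}\le\inf_{\hat\rho}\sup_{\mathcal P}\mathcal R_i(\hat\rho)\le\sup_{\mathcal P}\mathcal R_i(\hat\rho_{\alpha_n,k_n})\le Cn^{-\gamma}.$$

*(b) Take any sequence of estimators and any positive $\omega_n\to0$. If $o(n^{-\gamma})$ is replaced by $O(\omega_nn^{-\gamma})$, then each conclusion of Theorem 1 fails for these estimators on some fixed process satisfying Assumption 1.*

*(c) If $k\ge R^2/(2b^2)$, every estimator of rank at most $k$ has $\sup_{\mathcal P}\mathcal R_1\ge\sigma^2R^2/(4k)$.*

By (c), the number of factors required in (3) has the smallest order compatible with (a). Beyond four moments the rate stops improving, and the risk can be found exactly.

**Theorem 3** *Let $q>4$. For $i=1,2$,*

$$\lim_{n\to\infty}\sqrt n\,\inf_{\hat\rho}\sup_{\mathcal P}\mathcal R_i(\hat\rho)=\frac{\sigma^2R}{2}.$$

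*The limit is attained by $\hat\rho_{\alpha_n,k_n}$ whenever $\sqrt n\,\alpha_n\to\sigma^2/R$ and $k_n/\sqrt n\to\infty$.*

The constant does not involve $q$, $\mu$, $a$ or $b$. The condition $q>4$ cannot be weakened, because for $q=4$ and large $\mu$ the lower bound in Theorem 2(a) exceeds $\sigma^2R/(2\sqrt n)$.

The best $\alpha_n$ depends on $\sigma$ and $R$, which are rarely known. We therefore select it on a hold-out period. Put

$$\ell=\lceil\log^2n\rceil,\qquad v=\lfloor n/\ell\rfloor,\qquad \nu=n-v-2\ell.$$

For $1\le j\le\ell^2$, let $\hat\rho^{(j)}$ be the predictive factor estimator computed from $f_1,\dots,f_\nu$ with $\alpha=j/(\ell\sqrt n)$ and $k=\lceil\ell^2\sqrt n\rceil$. Let $\check\rho$ be the first candidate that minimizes

$$\sum_{t=\nu+\ell}^{n-\ell-1}\|f_{t+1}-\hat\rho^{(j)}f_t\|^2.$$

**Theorem 4** *For every class $\mathcal P$ with $q>4$, and for $i=1,2$,*

$$\lim_{n\to\infty}\sqrt n\,\sup_{\mathcal P}\mathcal R_i(\check\rho)=\frac{\sigma^2R}{2}.$$

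# 3 Example

## 3.1 Description of the process

Let $d=\lceil R\sqrt n\rceil$ and $s=\sigma^2/d$, and identify $\mathbb R^d$ with a subspace of $H$. Take $\varepsilon_t\sim N(0,sD)$, where $D$ is diagonal with $D_{ii}=1-id^{-5/4}$. Let $\rho$ be $R/d$ times the upper left $d\times d$ corner of a Sylvester–Hadamard matrix of order less than $2d$.

All entries of $\rho$ equal $\pm R/d$, and $\|\rho\|\le R\sqrt{2/d}$. Also $E\|\varepsilon_t\|^q\to\sigma^q$. Hence the process belongs to $\mathcal P$ for large $n$.

## 3.2 Comparison of predictive factors with principal components

Let $\hat\Pi_j$ project on the first $j$ eigenvectors of $\hat\Gamma$. The principal component estimators are

$$\tilde\rho_{i,j}=\hat\Pi_i\hat F\hat\Gamma^{-1}\hat\Pi_j,\qquad 0\le i,j\le d,$$

with the inverse taken in $\mathbb R^d$. The choice $i=j$ gives the estimator of Bosq (2000). The choice $i=d$ projects the regressor only.

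**Proposition 1** *For these processes, $\sqrt n\,\min_{i,j}\|\tilde\rho_{i,j}-\rho\|_{\Gamma,2}^2\to\sigma^2R$ in probability.*

Thus for $q>4$ the maximal risk $\mathcal R_1$ of principal components is asymptotically at least twice that of predictive factors, even if an oracle chooses the number of components. The gain comes from the shrinkage produced by $\alpha$, rather than from the rank reduction.

This is a worst-case statement, so it does not conflict with the study of Didericksen et al. (2012), who found no advantage for predictive factors. In the opposite direction, Dhillon et al. (2013) show for fixed designs that principal components are within a factor of four of ridge regression.

# 4 Conclusion

Predictive factors attain the best possible rate for Hilbert–Schmidt autoregressions at every moment order $q>2$. The rate is $n^{-(1-2/q)}$ up to four moments and $n^{-1/2}$ from there on. For $q>4$ they also attain the best constant, without knowledge of the class. We have not determined the constant for $q\le4$.

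# 5 Appendix

The letter $C$ stands for constants that depend only on $K$ and the parameters of $\mathcal P$, and $n$ exceeds a threshold with the same dependence. The classes shrink as $q$ grows, so in upper bounds we assume $q\le5$.

Write $|X|_r=(E\|X\|^r)^{1/r}$, using the Hilbert–Schmidt norm for operators. Let $\mathcal F_t=\sigma(\varepsilon_u:u\le t)$. We use two standard results.

First, let $r>1$, and let $d_t$ be Hilbert-valued martingale differences. The square function inequality of Burkholder (1988) and Doob's inequality give

$$\Big|\max_{j\le n}\Big\|\sum_{t=1}^jd_t\Big\|\Big|_r\le C_r\,n^{1/\min\{r,2\}}\max_t|d_t|_r. \tag{4}$$

Second, the singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). We call this the Gaussian matrix bound.

## 5.1 Proof of Theorem 1

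We first prove five lemmas, which also serve for the other theorems. Assume (3), drop the index $n$ from $\alpha$ and $k$, and put

$$\lambda=n\alpha,\qquad m=n-\ell,\qquad p=n-2\ell.$$

Note that $\alpha\lambda\ge K^{-2}$, and that $\lambda^{1-q_0/2}\asymp\alpha$ for $q_0=\min\{q,4\}$. Define

$$G_j=\frac1n\sum_{t=1}^{j-1}|f_t\rangle\langle f_t|,\qquad S_j=\frac1n\sum_{t=1}^{j-1}|\varepsilon_{t+1}\rangle\langle f_t|,$$

$$W_j=\alpha(G_j+\alpha I)^{-1},\qquad B_j=\alpha^{-1}S_j-\rho,\qquad T_\beta=\beta^{1/2}\Gamma_\beta^{-1/2},\qquad T=T_\alpha.$$

The operators $W_j$ and $T_\beta$ lie between $0$ and $I$. By (4) and the orthogonality of martingale differences, for $j\le n+1$ and non-random $A$,

$$|S_j|_q\le Cn^{-1/2},\qquad E\|S_jA\|_2^2\le\frac{\sigma^2}n\operatorname{tr}(A'\Gamma A),\qquad ES_j=0. \tag{5}$$

In particular, $|B_j|_q\le C$. Since $\rho\Gamma\rho'\le\Gamma$, the operator $T_\beta\rho\Gamma^{1/2}$ has uniform norm at most $\beta^{1/2}$. Its trace norm is at most $R(\operatorname{tr}\Gamma)^{1/2}$. Hence

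$$\|T_\beta\rho\Gamma^{1/2}\|_2^2\le C\beta^{1/2}. \tag{6}$$

Let $\bar f_t=\sum_{j<\ell}\rho^j\varepsilon_{t-j}=f_t-\rho^\ell f_{t-\ell}$. This vector is independent of $\mathcal F_{t-\ell}$, and its covariance is at most $\Gamma$.

Finally, let $g=1+a\sum_{j\ge0}b^{j-1}\|\varepsilon_{-j}\|$ and $\psi(x)=E[g^2\min\{1,g^2/x\}^2]$. Then

$$x^{q/2-1}\psi(x)=E\Big[g^q\min\big\{(g^2/x)^{1-q/2},(g^2/x)^{3-q/2}\big\}\Big]\le C. \tag{7}$$

The two exponents have opposite signs. So for a fixed process the left side tends to zero as $x\to\infty$, and it is summable along any increasing geometric progression.

Only lower bounds on the sample covariance will matter. The idea that these tolerate heavy tails is familiar from Oliveira (2016). Let $\eta$ and $\delta$ be the smallest non-negative numbers such that

$$G_m\ge\Gamma-\eta I,\qquad G_m\ge\Gamma-\delta\Gamma_\alpha.$$

Since $G_m\ge0$, we have $\eta\le\|\Gamma\|$ and $\delta<1$.

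**Lemma 1** *(i) $|\eta|_{q/2}\le Cn^{-\gamma}$.*

*(ii) For a fixed process with $q\le4$, $\delta\to0$ almost surely.*

*(iii) If $q>4$, then $\sup_{\mathcal P}E\delta\to0$.*

**Proof:** We use the autoregressive structure of $|f_t\rangle\langle f_t|$, as in Chapter 4 of Bosq (2000). The map $\mathcal L(A)=\sum_{j\ge0}\rho^jA(\rho')^j$ preserves order, satisfies $\mathcal L(C_\varepsilon)=\Gamma$, and is bounded by $C$ in both the uniform and the Hilbert–Schmidt norm. Put $\hat C=n^{-1}\sum_{t=2}^m|\varepsilon_t\rangle\langle\varepsilon_t|$. Expanding $|f_{t+1}\rangle\langle f_{t+1}|$ by (1) and summing over $t<m$ gives

$$G_m=\mathcal L\Big(\hat C+S_m\rho'+\rho S_m'+\frac{|f_1\rangle\langle f_1|-|f_m\rangle\langle f_m|}n\Big). \tag{8}$$

By (4) with $r=q/2$, $|\hat C-C_\varepsilon|_{q/2}\le Cn^{-\gamma}$. Together with (5), this proves (i).

For the other parts, let $N$ be the power of two with $n\le N<2n$. Put $\bar\alpha=N^{-\gamma}$, $\bar\lambda=N\bar\alpha$ and $\bar T=T_{\bar\alpha}$. Define

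$$\xi_t=\bar\alpha^{1/2}(C_\varepsilon+\bar\alpha I)^{-1/2}\varepsilon_t\,1\{\|\varepsilon_t\|^2\le\bar\lambda\},$$

$$X_N=\bar\lambda^{-1}\max_{j\le N}\Big\|\sum_{t=2}^j\big(|\xi_t\rangle\langle\xi_t|-E|\xi_t\rangle\langle\xi_t|\big)\Big\|.$$

We have $\|\xi_t\|^2\le\bar\lambda$, $E|\xi_t\rangle\langle\xi_t|\le\bar\alpha I$ and $E\|\xi_t\|^6\le\bar\lambda^2\psi(\bar\lambda)$. Bound the uniform norm by the Schatten norm of order four, apply Doob's inequality, and symmetrize with random signs. In the trace of the fourth power, only terms with paired indices survive. Thus

$$\bar\lambda^4EX_N^4\le C\Big(NE\|\xi_1\|^8+3N^2E\big[\|\xi_1\|^2\|\xi_2\|^2\langle\xi_1,\xi_2\rangle^2\big]\Big).$$

By symmetry, the last expectation is at most $E[\|\xi_1\|^4\langle\xi_1,\xi_2\rangle^2]\le\bar\alpha E\|\xi_1\|^6$. The right side is therefore at most $CN\bar\lambda E\|\xi_1\|^6$, and

$$EX_N^4\le C\psi(\bar\lambda)/\bar\alpha.$$

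Dropping the terms with $\|\varepsilon_t\|^2>\bar\lambda$ only decreases $\hat C$, so

$$\hat C\ge C_\varepsilon-\big(\psi(\bar\lambda)+C\ell/n\big)I-2X_N(C_\varepsilon+\bar\alpha I).$$

Next, let

$$Y_N=\bar\lambda^{-1}\max_{j\le N}\Big\|\sum_{t=1}^j|\bar T\varepsilon_{t+1}\rangle\langle\bar T\rho f_t|\Big\|_2.$$

Then $S_m\rho'+\rho S_m'\ge-4Y_N\Gamma_{\bar\alpha}$. Doob's inequality, (6) and $\bar\lambda^2\ge N$ give $EY_N^2\le C\bar\alpha^{1/2}$.

Insert these bounds in (8). We have $\mathcal L(I)\le CI$ and $\mathcal L(\Gamma)\le\ell\Gamma+Cb^{2\ell}I\le C\ell\Gamma_\alpha$. It follows that

$$\delta\le C\Big(X_N+\ell Y_N+\frac{\psi(\bar\lambda)}{\bar\alpha}+\frac{\ell+\|f_m\|^2}{\bar\lambda}\Big).$$

If $q\le4$, then $1/\bar\alpha=\bar\lambda^{q/2-1}$. By (7), $\psi(\bar\lambda)/\bar\alpha$ and $EX_N^4$ are summable over the powers of two. So is $(\log N)^4EY_N^2$. Also $\|f_t\|^2=o(t^{2/q})$ almost surely, by the Borel–Cantelli lemma. This proves (ii).

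If $q>4$, then $\psi(\bar\lambda)/\bar\alpha\le C\bar\lambda^{2-q/2}\to0$, which proves (iii). QED.

**Lemma 2** *For a fixed process with $q\le4$, $\alpha^{-1}\max_{j\le n}\|S_jT\|_2\to0$ almost surely.*

**Proof:** Keep $N$, $\bar\alpha$, $\bar\lambda$ and $\bar T$ as above, and in this proof take $\ell=\lceil\log^2N\rceil$. Let $z_t=\bar Tf_t$ and $M_j=\sum_{t=1}^{j-1}|\varepsilon_{t+1}\rangle\langle z_t|$, with $M_j=0$ for $j\le1$. Since $T^2\le C\bar T^2$, it suffices to show that $\bar\lambda^{-2}\max_{j\le N}\|M_j\|_2^2\to0$ along the powers of two. For $q<4$ this variable has mean at most $CN^{1-4/q}$, which is summable.

Let $q=4$, so that $\bar\lambda^2=N$. We have

$$\|M_j\|_2^2=\sum_{t<j}\|\varepsilon_{t+1}\|^2\|z_t\|^2+2\sum_{t<j}\langle\varepsilon_{t+1},M_tz_t\rangle.$$

For fixed $\beta>0$ and large $N$, $\|z_t\|\le\|T_\beta f_t\|$. By the ergodic theorem, the first sum divided by $N$ has upper limit at most $\sigma^2\operatorname{tr}(T_\beta^2\Gamma)$. This tends to zero with $\beta$.

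In the second sum, write $M_tz_t=M_{t-\ell}\bar T\bar f_t+w_t$, where

$$w_t=(M_t-M_{t-\ell})z_t+M_{t-\ell}\bar T\rho^\ell f_{t-\ell}.$$

Both parts are $\mathcal F_t$-measurable. By independence, $E\|M_{t-\ell}\bar T\bar f_t\|^2\le\bar\alpha E\|M_{t-\ell}\|_2^2\le CN^{1/2}$. By Hölder's inequality, $|w_t|_{4/3}\le C\ell$.

Apply (4) to the two resulting martingales, with $r=2$ and $r=4/3$. The maximum of the absolute value of the second sum then has mean at most $C\ell N^{3/4}$. After division by $N$ this is summable over the powers of two. QED.

We now bound the effect of the rank truncation. Let $\hat\rho_\alpha=\hat F\hat\Gamma_\alpha^{-1}$. The estimator $\hat\rho_{\alpha,k}$ equals $\hat\rho_\alpha$ followed by an orthogonal projection. Define the $\mathcal F_m$-measurable variable

$$\Theta=\frac1{k\alpha}\Big(\|\rho T\|_2^2\operatorname{tr}G_m+\alpha^{-2}\|S_mT\|_2^2\Big).$$

By (5), $E\Theta\le C/(k\alpha)$.

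**Lemma 3** *$\|\hat\rho_\alpha-\hat\rho_{\alpha,k}\|^2\le C\alpha\Theta$.*

**Proof:** Let $s_i(\cdot)$ denote singular values. The norm to be bounded is at most $\alpha^{-1/2}s_{k+1}(\hat F\hat\Gamma_\alpha^{-1/2})$.

Put $j=\lfloor k/5\rfloor\ge\ell$, and let $Q$ project on the orthogonal complement of the first $j$ eigenvectors of $\Gamma$. Then $Q\le(1+\operatorname{tr}\Gamma/(j\alpha))T^2\le CT^2$.

The operator $\frac{n-1}n\hat F$ differs from $\rho QG_m+S_mQ$ by an operator of rank at most $\ell+2j\le3j$. Also $\|G_m^{1/2}\hat\Gamma_\alpha^{-1/2}\|\le1$. Weyl's inequality gives

$$\tfrac{n-1}n\,s_{k+1}(\hat F\hat\Gamma_\alpha^{-1/2})\le s_{j+1}(\rho QG_m^{1/2})+\frac{s_{j+1}(S_mQ)}{\alpha^{1/2}}\le\frac{\|\rho Q\|_2(\operatorname{tr}G_m)^{1/2}}j+\frac{\|S_mQ\|_2}{(j\alpha)^{1/2}}.$$

The last step uses the trace norm for the first term and the Hilbert–Schmidt norm for the second. Square, divide by $\alpha$, and use $k\alpha\ge K^{-1}$. QED.

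The next lemma reduces the two risks to the variables

$$L_1=\alpha^{-1}\|B_nW_{n+1}\|_{\Gamma,2}^2,\qquad L_2=\alpha^{-1}\|B_pW_m\|_{\Gamma,2}^2.$$

Its remainder term is

$$r_n=\ell\alpha^{1/2}+\alpha^{-1/2}\sum_{j\ge0}\psi(\lambda b^{-j})^{1/2}.$$

By (7), $r_n\le C$. Moreover, $r_n\to0$ for each fixed process, and uniformly over $\mathcal P$ if $q>4$.

**Lemma 4** *For $i=1,2$,*

$$\big(\alpha^{-1}\mathcal R_i(\hat\rho_{\alpha,k})\big)^{1/2}\le\tfrac n{n-1}(EL_i)^{1/2}+C(E\Theta)^{1/2}+Cr_n.$$

**Proof:** Let $A=\frac{n-1}n\hat\rho_\alpha$, so that $\hat\rho_\alpha-\rho=\frac n{n-1}(A-\rho)+\frac1{n-1}\rho$. Since $A=\alpha^{-1}(\rho G_n+S_n)W_{n+1}$,

$$A-\rho=B_nW_{n+1}-\lambda^{-1}|\rho f_n\rangle\langle W_{n+1}f_n|. \tag{9}$$

Put $h_t=\lambda^{-1}\langle f_t,W_{n+1}f_n\rangle$. Because $\hat\Gamma$ includes $f_n$,

$$\sum_{t=1}^nh_t^2\le h_n\le1,\qquad |h_t|\le\min\{1,\|f_t\|\|f_n\|/\lambda\}.$$

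The online forecaster of Vovk (2001) and Azoury and Warmuth (2001) exploits the same feature.

**Step 1: The first risk.** We have $\|W_{n+1}^{1/2}f_n\|^2=\lambda h_n$. Hence (9) and Lemma 3 give

$$\frac{\|\hat\rho_{\alpha,k}-\rho\|_{\Gamma,2}}{\alpha^{1/2}}\le\tfrac n{n-1}L_1^{1/2}+C\Theta^{1/2}+C\Big(\frac{\|f_n\|^2h_n\|\Gamma^{1/2}W_{n+1}\Gamma^{1/2}\|}{\alpha\lambda}\Big)^{1/2}+\frac C{n\alpha^{1/2}}. \tag{10}$$

Since $E\|f_n\|^2h_n\le C\lambda^{1-q_0/2}\le C\alpha$, the case $i=1$ follows.

**Step 2: Removing extreme samples.** Let $f^*=\max_{1\le t\le n}\|f_t\|$ and $\Omega_n=\{f^*\le n^{3/(q-2)}\}$. We have

$$\|\hat\rho_{\alpha,k}f_n\|\le\|\hat\rho_\alpha f_n\|=\tfrac n{n-1}\Big\|\sum_{t<n}h_tf_{t+1}\Big\|\le2\sqrt n\,f^*.$$

So the complement of $\Omega_n$ contributes at most $Cn\cdot n^{-3}E(f^*)^q\le C/n$ to $\mathcal R_2$.

**Step 3: Separating the last observations.** As in the proof of Theorem 4 of Kargin and Onatski, we split off the end of the sample. The resolvent identity gives $W_{n+1}f_n=W_m(f_n-\sum_{t=m}^nh_tf_t)$. Hence, by (9),

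$$(A-\rho)f_n=B_pW_mf_n-B_pW_m\sum_{t=m}^nh_tf_t+\sum_{t=p}^{n-1}h_t\varepsilon_{t+1}-h_n\rho f_n.$$

Put $g_t=1+a\sum_{j=0}^{\ell-1}b^{j-1}\|\varepsilon_{t-j}\|$ and $J_t=g_t\min\{1,g_tg_n/\lambda\}$. The factor $b^\ell$ decays faster than any power of $n$. So on $\Omega_n$, for $p<t\le n$, the variable $g_t$ dominates $\|f_t\|$, $\|f_{t-1}\|$ and $\|\varepsilon_t\|$. On that event,

$$\|(A-\rho)f_n\|\le\|B_pW_m\bar f_n\|+\|B_p\|\Big(\frac1n+\sum_{t=m}^nJ_t\Big)+(1+R)\sum_{t=p+1}^nJ_t,$$

$$\|(\hat\rho_\alpha-\hat\rho_{\alpha,k})f_n\|^2\le C\alpha\Theta g_n^2.$$

We bound the right sides on the whole probability space. Both $\bar f_n$ and $g_n$ are independent of $\mathcal F_m$. Therefore $E\|B_pW_m\bar f_n\|^2\le\alpha EL_2$ and $E\Theta g_n^2\le CE\Theta$. For $t\ge m$, $J_t$ is independent of $B_p$, and $|B_p|_2\le C$. It remains to show that $\sum_{t=p+1}^n|J_t|_2\le C\alpha^{1/2}r_n$.

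We have $g_n\le b^{n-t}g_t+u_t$, where $u_t=1+a\sum_{j=0}^{n-t-1}b^{j-1}\|\varepsilon_{n-j}\|$ is independent of $g_t$. Thus

$$J_t\le g_t\min\{1,b^{n-t}g_t^2/\lambda\}+g_t\min\{1,g_tu_t/\lambda\}.$$

The first term has second moment at most $\psi(\lambda b^{t-n})$. Since $\min\{1,x\}^2\le x^{q_0-2}$, the second has second moment at most $\lambda^{2-q_0}Eg_t^{q_0}\,Eu_t^{q_0-2}\le C\alpha^2$. Summing the square roots over $t$ gives the required bound. QED.

In the last lemma, $(B,W,L)$ stands for either $(B_n,W_{n+1},L_1)$ or $(B_p,W_m,L_2)$.

**Lemma 5** *(i) $L\le Z:=\|B\|_2^2(1+\eta/\alpha)$ and $EZ\le C$. The variables $Z$ are uniformly integrable in $n$ for a fixed process, and also uniformly over $\mathcal P$ if $q>4$.*

*(ii) $L\le(1-\delta)^{-2}\|BT\|_2^2$ and $\|\Gamma^{1/2}W\Gamma^{1/2}\|\le\alpha/(1-\delta)$.*

*(iii) For every $\beta>0$,*

$$L^{1/2}\le\Big(\frac14+\frac\delta{1-\delta}\Big)^{1/2}\|BT_\beta^2\|_2+\frac{(\alpha/\beta)^{1/2}}{1-\delta}\|B\|_2.$$

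**Proof:** Write $W=\alpha(G+\alpha I)^{-1}$, where $G\ge G_m$, and $B=S/\alpha-\rho$. Since $\alpha^2x/(x+\alpha)^2\le\alpha/4$ for $x\ge0$, we have $WGW\le(\alpha/4)I$. Hence $W\Gamma W\le(\alpha/4+\eta)I$, which gives $L\le Z$. For the rest of (i) we distinguish three cases.

If $q>4$, then (5), Lemma 1(i) and Hölder's inequality give $|Z|_{q/4}\le C$, which suffices.

If $q=4$, the same argument gives $EZ\le C$. Since $|1+\eta/\alpha|_2\le C$, it is enough to show that $\|\sqrt nS\|_2^4$ is uniformly integrable. Truncate the stationary differences $|\varepsilon_{t+1}\rangle\langle f_t|$ at a high level and recenter them conditionally. By (4), $\sqrt nS$ is then the sum of a term bounded in $L^8$ and a term arbitrarily small in $L^4$, uniformly in $n$. This gives the claim.

If $q<4$, then $Z\le2(R^2+\alpha^{-2}\|S\|_2^2)(1+\eta/\alpha)$. The factor $1+\eta/\alpha$ is bounded in $L^{q/2}$, and $\alpha^{-2}E\|S\|_2^2\to0$. Put $x=q/2-1\in(0,1)$. The exponent conjugate to $q/2$ is $1/\gamma=1+1/x>q/2$. Since $\eta\le C$,

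$$\alpha^{-3}E\big[\|S\|_2^2\,\eta\big]\le C\alpha^{-3}n^{-1}(E\eta^{q/2})^\gamma\le C\alpha^{x+1/x-2}\to0.$$

This completes the proof of (i).

The inequality $G+\alpha I\ge(1-\delta)\Gamma_\alpha$ implies $\|T^{-1}WT^{-1}\|\le(1-\delta)^{-1}$. Together with $\|T\Gamma^{1/2}\|\le\alpha^{1/2}$, this gives (ii).

For (iii), use $\Gamma\le G+\frac\delta{1-\delta}(G+\alpha I)$ to get $\|W\Gamma^{1/2}\|^2\le\alpha\big(\frac14+\frac\delta{1-\delta}\big)$. Then write

$$BW\Gamma^{1/2}=BT_\beta^2\,W\Gamma^{1/2}+B\,\Gamma_\beta^{-1}\Gamma^{1/2}\,\big(\Gamma^{1/2}W\Gamma^{1/2}\big),$$

and apply (ii) and $\|\Gamma_\beta^{-1}\Gamma^{1/2}\|\le\beta^{-1/2}$. QED.

We can now prove Theorem 1. Since $\rho\Gamma\rho'\le\Gamma$, the space $(\operatorname{Ker}\Gamma)^\perp$ is invariant under $\rho$. It contains the data and the innovations almost surely. Restricting to it changes neither loss, so we may assume that $\operatorname{Ker}\Gamma=0$.

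Dominated convergence gives $\|\rho T\|_2\to0$ and $\operatorname{tr}(T^2\Gamma)\to0$. Hence $E\Theta\to0$ by (5). Lemma 2 and the ergodic theorem show that $\Theta\to0$ and $\|BT\|_2\to0$ almost surely. By Lemmas 1(ii) and 5(ii), $L_1$ and $L_2$ tend to zero almost surely.

By Lemma 5(ii), the square of the third term in (10) is at most $C\|f_n\|^2/((1-\delta)\lambda)$. This also tends to zero almost surely, and (a) follows. Lemma 5(i) gives $EL_i\to0$, so (b) follows from Lemma 4. QED.

## 5.2 Proof of Theorem 2

For (a) and (b) we hide part of $\rho$ in rarely excited directions. Let $e_1,e_1^*,e_2,e_2^*,\dots$ be orthonormal. Choose integers $n_j\ge2$ with $\sum_j1/n_j\le1$, and positive numbers $w_j$ and $\tau_j$. Let $\varepsilon_t$ take each of the values $\pm w_jn_j^{1/q}e_j$ with probability $1/(2n_j)$, and let it be zero otherwise. For a sequence of signs $\theta$, put

$$\rho_\theta=\sum_j\theta_j\tau_j|e_j^*\rangle\langle e_j|.$$

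Then $E\|\varepsilon_t\|^q=\sum_jw_j^q$, $\rho_\theta^2=0$ and $f_t=\varepsilon_t+\rho_\theta\varepsilon_{t-1}$. The operator $\Gamma$ does not depend on $\theta$.

Take $n=n_j$. Let $A_j$ be the event that $\varepsilon_0,\dots,\varepsilon_{n-1}$ are all orthogonal to $e_j$. Its probability is $(1-1/n)^n\ge1/4$. On $A_j$, changing the sign of $\theta_j$ leaves the data unchanged.

Average each loss over the two signs. By the parallelogram law, on $A_j$ the first average is at least $\tau_j^2w_j^2n^{-\gamma}$, and the second is at least $\tau_j^2\langle\varepsilon_n,e_j\rangle^2$. Since $\varepsilon_n$ is independent of $A_j$,

$$\frac12\sum_{\theta_j=\pm1}\mathcal R_i(\hat\rho)\ge\frac14\tau_j^2w_j^2n_j^{-\gamma},\qquad i=1,2. \tag{11}$$

**Proof of Theorem 2(a):** The upper bound follows from Lemma 4, because $EL_i$, $E\Theta$ and $r_n$ are at most $C$. For the lower bound, use a single direction with $n_1=n$, $w_1=\mu$ and $\tau_1=\min\{R,b\}$. Then $E\|\varepsilon_t\|^2=\mu^2n^{-\gamma}\le\sigma^2$ for large $n$. Both processes lie in $\mathcal P$, and (11) applies. QED.

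**Proof of Theorem 2(b):** Take $w_j=\tau_j=2^{-j}$ and increasing $n_j\ge2^j$ with $\omega_{n_j}\le32^{-j}$. Let the signs be independent and uniform. By (11), for each $j$ the risk at $n_j$ is at least $2^{j-2}\omega_{n_j}n_j^{-\gamma}$ on a set of $\theta$ of probability at least $1/2$. By the reverse Fatou lemma, some $\theta$ lies in infinitely many of these sets.

Similarly, under the joint law of $\theta$ and the innovations, the first loss at $n_j$ is at least $2^j\omega_{n_j}n_j^{-\gamma}$ with probability at least $1/8$. By the reverse Fatou lemma and Fubini's theorem, for some $\theta$ this happens infinitely often with positive probability. QED.

**Proof of Theorem 2(c):** Let $\varepsilon_t$ be uniform on the sphere of radius $\sigma$ in a subspace of dimension $2k$. Let $\rho$ be $R(2k)^{-1/2}$ times the projector on that subspace. This process lies in $\mathcal P$, and $\Gamma\ge\sigma^2I/(2k)$ on the subspace. An operator of rank at most $k$ annihilates $k$ orthonormal vectors there. Its loss is therefore at least $k\cdot\frac{R^2}{2k}\cdot\frac{\sigma^2}{2k}$. QED.

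## 5.3 Proof of Theorem 3

**Step 1: The upper bound.** Both $E\Theta$ and $r_n$ tend to zero uniformly over $\mathcal P$. Take $\beta=\alpha^{1/2}$. The identity $\Gamma=C_\varepsilon+\rho\Gamma\rho'$ and (6) give $\operatorname{tr}(T_\beta^4\Gamma)\le\sigma^2+C\beta^{1/2}$. By (5),

$$E\|BT_\beta^2\|_2^2\le R^2+\frac{\sigma^2(\sigma^2+C\beta^{1/2})}{n\alpha^2}=2R^2+o(1).$$

Fix $0<\kappa<1/2$. By Lemmas 1(iii) and 5(i), $E[L\,1\{\delta>\kappa\}]\to0$ uniformly over $\mathcal P$. On $\{\delta\le\kappa\}$ apply Lemma 5(iii). This yields

$$\limsup_n\,\sup_{\mathcal P}EL\le\big(\tfrac14+2\kappa\big)\,2R^2.$$

Let $\kappa\to0$. Lemma 4 then bounds $\limsup_n\sqrt n\sup_{\mathcal P}\mathcal R_i$ by $(\sigma^2/R)(R^2/2)=\sigma^2R/2$.

**Step 2: A prior.** For the lower bound we adapt the proof of the van Trees inequality (Gill and Levit, 1995) to the random target $\rho f_n$. Let $d=\lceil R\sqrt n\rceil$, $s=\sigma^2/d$ and $\varepsilon_t\sim N(0,sI_d)$. Projecting an estimator on $\mathbb R^d$ does not increase either loss, so we work with $d\times d$ matrices.

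Fix $0<R_0<R$. Let $\varphi$ be the density of a matrix with independent $N(0,R_0^2/d^2)$ entries. By the law of large numbers and the Gaussian matrix bound, the set

$$\mathcal K=\{\rho:\|\rho\|_2\le R-d^{-1/2},\ \|\rho\|\le3Rd^{-1/2}\}$$

has $\varphi$-probability tending to one. Let $\chi(\rho)=(1-\sqrt d\operatorname{dist}(\rho,\mathcal K))_+$, using the Hilbert–Schmidt distance. Take the prior $\pi$ proportional to $\chi^2\varphi$.

On the support of $\pi$ we have $\|\rho\|_2\le R$, $\|\rho\|\le Cd^{-1/2}$ and $sI\le\Gamma\le s(1+C/d)I$. Since $E\|\varepsilon_t\|^q\to\sigma^q<\mu^q$, these processes lie in $\mathcal P$ for large $n$. Also $\|\nabla\chi\|_2\le\sqrt d$ almost everywhere. Hence $V_0=\nabla\log\pi$ satisfies

$$|V_0|_2\le(1+o(1))\big(2\sqrt d+d^2/R_0\big).$$

In the rest of this proof, expectations include the prior.

**Step 3: The score.** The gradient in $\rho$ of the joint log-density of $(\rho,f_1,\dots,f_n)$ is

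$$V=V_0+V_1+nS_n/s,$$

where $V_1$ comes from $f_1\sim N(0,\Gamma)$. The derivative of $\Gamma=s\sum_j\rho^j(\rho')^j$ in a unit direction has Hilbert–Schmidt norm at most $Cs$. Therefore

$$\|V_1\|_2\le Cs\big\|\Gamma^{-1}|f_1\rangle\langle f_1|\Gamma^{-1}-\Gamma^{-1}\big\|_2\le C\big(\|f_1\|^2/s+\sqrt d\big),$$

and $|V_1|_4\le Cd$. Put $\mathcal I=d^4/R_0^2+nd^2$. We claim that

$$E\|V\|_2^2\le(1+o(1))\mathcal I,\qquad E\|Vf_n\|^2\le(1+o(1))s\mathcal I. \tag{12}$$

Let $V_*=V_0+nS_{n-2}/s$. Then $|V-V_*|_4\le Cd$. Since $S_{n-2}$ is centered given $\rho$, (5) yields $E\|V_*\|_2^2\le(1+o(1))\mathcal I$. This proves the first bound.

For the second bound, write

$$Vf_n=V_*(\varepsilon_n+\rho\varepsilon_{n-1})+V_*\rho^2f_{n-2}+(V-V_*)f_n.$$

By conditional independence, the first term has second moment at most $s(1+C/d)E\|V_*\|_2^2$. The third has $L^2$ norm $O(d)$. So does the second: use $\|\rho\|^2\le C/d$, condition on $\rho$ for the part containing $V_0$, and use $|nS_{n-2}/s|_4\le Cd^2$ for the rest. Since $s\mathcal I\asymp d^3$, (12) follows.

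**Step 4: Integration by parts.** We may assume that the Bayes risk under consideration is finite. For fixed data, the joint density is Lipschitz and compactly supported in $\rho$. Integrating by parts in each entry of $\rho$ gives, respectively,

$$E\operatorname{tr}\big[(\hat\rho-\rho)V'\big]=d^2,\qquad E\langle(\hat\rho-\rho)f_n,Vf_n\rangle=d\,E\|f_n\|^2\ge sd^2.$$

Apply the Cauchy–Schwarz inequality, (12) and $\Gamma\ge sI$. Each Bayes risk is at least

$$(1-o(1))\frac{sd^4}{\mathcal I}=(1-o(1))\frac{\sigma^2R}{\sqrt n\,(1+R^2/R_0^2)}.$$

Letting $R_0\uparrow R$ completes the proof. QED.

## 5.4 Proof of Theorem 4

By Theorem 3, only the upper bound is needed. Let $\Delta_j=\hat\rho^{(j)}-\rho$. Formulas (5) and (9), Lemma 1(i) and the bound $L\le Z$ hold for every $\alpha>0$. Lemma 3 and (10) require only $k\alpha\ge K^{-1}$ and $k\ge5\ell$. All of them therefore apply to each candidate, with sample size $\nu$ and $K=1$.

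For the candidates, $|B|_q\le C\ell$. By (9), $\|\hat\rho^{(j)}\|_2\le2(R+\|B\|_2+R\|f_\nu\|\lambda^{-1/2})$. With (10), this gives

$$|\Delta_j|_q\le C\ell,\qquad E\|\Delta_j\|_{\Gamma,2}^2\le C\ell^3n^{-1/2}. \tag{13}$$

Define the validation error

$$U_j=\frac1v\sum_{t=\nu+\ell}^{n-\ell-1}\Big(\|\Delta_jf_t\|^2-2\langle\varepsilon_{t+1},\Delta_jf_t\rangle\Big)-\|\Delta_j\|_{\Gamma,2}^2.$$

The selected candidate minimizes $\|\Delta_j\|_{\Gamma,2}^2+U_j$. Hence

$$\mathcal R_1(\check\rho)\le\min_jE\|\Delta_j\|_{\Gamma,2}^2+2\sum_jE|U_j|. \tag{14}$$

In $U_j$, replace $f_t$ by $\bar f_t$, and replace $\Gamma$ by the covariance of $\bar f_t$. By (13) and Hölder's inequality, the change has $L^1$ norm at most $C\ell^2b^\ell$. Call the new summands $\zeta_t$. Given $\mathcal F_\nu$, they are stationary and $\ell$-dependent, and the subtracted term is their conditional mean.

Since $\bar f_t$ is independent of $\Delta_j$, interpolation and (13) give

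$$E\zeta_t^2\le2\big(E\|\Delta_j\bar f_t\|^2\big)^{\frac{q-4}{q-2}}\big(E\|\Delta_j\bar f_t\|^q\big)^{\frac2{q-2}}+8\sigma^2E\|\Delta_j\bar f_t\|^2\le Cn^{-\kappa}$$

for some $\kappa=\kappa(q)>0$. Therefore $E|U_j|\le C(\ell n^{-\kappa}/v)^{1/2}+C\ell^2b^\ell$. The sum in (14) has $\ell^2$ terms, so it is $o(n^{-1/2})$ uniformly over $\mathcal P$.

The candidate $j=\lceil\ell\sigma^2/R\rceil$ satisfies the conditions of Theorem 3 for the sample size $\nu\sim n$. This proves the result for $\mathcal R_1$.

Finally, $\check\rho$ is $\mathcal F_{n-\ell}$-measurable and hence independent of $\bar f_n$. Thus

$$\mathcal R_2(\check\rho)^{1/2}\le\mathcal R_1(\check\rho)^{1/2}+Cb^\ell\sum_j|\Delta_j|_4.$$

The last term is $o(n^{-1/4})$ by (13). QED.

## 5.5 Proof of Proposition 1

Recall that $s\asymp d^{-1}\asymp n^{-1/2}$. Identity (8) also holds with $n+1$ in place of $m$. In that identity, $\|\hat C-sD\|_2=O_P(s)$ by (4), and $\|\hat C-sD\|=o_P(s)$ by the Gaussian matrix bound. The remaining terms are $o_P(s)$ in Hilbert–Schmidt norm, and so is $\Gamma-sD=\rho\Gamma\rho'$. Hence

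$$\|\hat\Gamma/s-D\|_2=O_P(1),\qquad \|\hat\Gamma/s-I\|=o_P(1). \tag{15}$$

Let $\Xi=(ns)^{-1}\sum_{t<n}|\varepsilon_{t+1}\rangle\langle\varepsilon_t|$. The sums over even and over odd $t$ are proportional to off-diagonal blocks of Gaussian sample covariance matrices. So the Gaussian matrix bound gives $\|\Xi\|=O_P(d^{-1/2})$. Also $E\|S_n/s-\Xi\|_2^2\le\sigma^2\operatorname{tr}(\rho\Gamma\rho')/(ns^2)\to0$. With (15), this yields

$$\|\hat F\hat\Gamma^{-1}-\rho-\Xi\|_2=o_P(1).$$

Let $\Pi_j$ project on the first $j\ge1$ coordinates, let $\Pi_0=0$, and put $u_i=|(\Pi_j-\hat\Pi_j)_{ii}|$. Then $\|\Pi_j-\hat\Pi_j\|_2^2=\sum_iu_i$. Among projectors $\Pi$ of rank $j$, $\hat\Pi_j$ maximizes $\operatorname{tr}(\hat\Gamma\Pi)$. So for $j\ge1$,

$$\sum_i|D_{ii}-D_{jj}|u_i=\operatorname{tr}\big[D(\Pi_j-\hat\Pi_j)\big]\le\sqrt d\,\|D-\hat\Gamma/s\|_2.$$

Separating the indices with $|i-j|\le d^{7/8}$ from the others, we obtain $\max_j\|\Pi_j-\hat\Pi_j\|_2^2=O_P(d^{7/8})$. Since $\|\rho+\Xi\|=O_P(d^{-1/2})$,

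$$\max_{i,j}\|\tilde\rho_{i,j}-\Pi_i(\rho+\Xi)\Pi_j\|_2=o_P(1). \tag{16}$$

For non-random $i$ and $j$,

$$\|\Pi_i\Xi\Pi_j\|_2^2=(ns)^{-2}\sum_{t,u<n}\langle\Pi_i\varepsilon_{t+1},\varepsilon_{u+1}\rangle\langle\Pi_j\varepsilon_t,\varepsilon_u\rangle.$$

The terms with $u=t$ are 1-dependent, with bounded variance and mean $(1+o(1))s^2ij$. The terms with $u<t$ are centered and have variance $O(d^{-2})$. They are uncorrelated, because in the product of two distinct terms either the latest or the earliest innovation appears only once.

Hence $\|\Pi_i\Xi\Pi_j\|_2^2=ij/n+o_P(1)$. The left side is monotone in $i$ and $j$, so approximation on a finite grid of values of $(i/d,j/d)$ makes this relation uniform. Since $d^2/n\to R^2$, we get, uniformly in $i$ and $j$,

$$\|\Pi_i(\rho+\Xi)\Pi_j-\rho\|_2^2=R^2\Big(1-\frac{ij}{d^2}\Big)+\frac{ij}n+o_P(1)=R^2+o_P(1).$$

The Proposition follows from (16), $\|\Gamma/s-I\|\to0$ and $\sqrt n\,s\to\sigma^2/R$. QED.
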